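# Extreme conditional expectiles and tail indices when the conditional mean is known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of extreme conditional expectiles rest on a formula in which the conditional mean appears explicitly, and their Gaussian theory requires a conditional tail index $\gamma<1/2$. We ask what is gained when the conditional mean is known. For a nonnegative heavy-tailed response with $1/2<\gamma<1$, and under local regularity conditions, we construct an intermediate expectile estimator that is asymptotically Gaussian at the usual rate. Its covariance structure is that of the finite-variance theory, evaluated at $1-\gamma$. Under a second-order condition, the known mean also yields a corrected tail quantile process whose Brownian limit is multiplied by $(1-\gamma)/\gamma$, with no increase in bias. The factor $\gamma^2$ in the variance of the Hill estimator thus becomes $(1-\gamma)^2$, and several known moments contribute a product of such reductions. At the Pareto distribution and with the uniform kernel, our expectile and Hill-type estimators are efficient among regular estimators using the same window, whereas knowing the mean does not help such estimators when $\gamma<1/2$. We finally give conditions under which a smooth conditional mean can be estimated, with a second bandwidth, at no asymptotic cost.

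**Keywords.** Auxiliary information, conditional distribution, efficiency, expectiles, heavy tails, infinite variance, kernel estimation.

## 1 Introduction

Expectiles were defined by Newey and Powell (1987) through asymmetric least squares, and owe much of their use in risk management to their coherence (Bellini et al., 2014). Their estimation far in the tail of a heavy-tailed distribution was first studied by Daouia et al. (2018). Girard, Stupfler and Usseglio-Carleve (2022), hereafter GSU, brought in a covariate. Following Jones (1994), they write the conditional expectile as a quantile of a distribution built from the conditional stop-loss transform and the conditional mean, and they estimate both ingredients by kernel smoothing with a common bandwidth. The asymptotic variances of the resulting expectile and tail index estimators have a pole at tail index $\gamma=1/2$. The restriction $\gamma<1/2$ remains in later Gaussian theory for asymmetric least squares (Daouia et al., 2023; Davison et al., 2023). Beyond it, sample expectiles have stable limits already at fixed levels (Holzmann and Klar, 2016).

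Of these two ingredients, the mean is often much better known. It equals one for importance weights and likelihood ratios, whose tail index is estimated precisely because it may lie between $1/2$ and $1$ (Koopman et al., 2009; Vehtari et al., 2024). In regression, it may be far smoother in the covariate than the tail is. Does knowing the conditional mean help to estimate conditional extremes? One might expect not, since the mean describes the center of the distribution. We show that the answer changes at $\gamma=1/2$.

Known moments have long been used at fixed levels, as control variates (Glasserman, 2004) or as estimating equations (Qin and Lawless, 1994). That theory needs the auxiliary variable to have a finite variance, which is exactly what fails here. In extreme value analysis, Ahmed and Einmahl (2019) improve the estimator of Hill (1975) with a different resource, namely extra observations of a tail-dependent variable. The closest work is that of Peng (2001, 2004). The first paper estimates a mean under infinite variance by adding a fitted Pareto tail to a trimmed mean, and the second derives confidence intervals for the mean from a constrained semiparametric likelihood. We use the same decomposition in the opposite direction. A mean-constrained tail index estimate is implicit in Peng's likelihood, but we have not seen its distribution, or the results below, worked out.

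We first estimate the stop-loss transform by put-call parity. For a nonnegative response and $1/2<\gamma<1$, this restores the central limit theorem of GSU, with their matrix $\boldsymbol\Sigma$ evaluated at $1-\gamma$ and without a second-order condition. We then show, under a second-order condition, that the mean can be used to correct the whole empirical tail quantile function. The corrected function fluctuates as if the sample were $\gamma^2/(1-\gamma)^2$ times larger, which improves a whole class of tail index estimators at once. Convolution theorems at the Pareto distribution show that the variances of our expectile and Hill-type estimators cannot be lowered by regular estimators using the same window. Finally, the mean need not be known if it is smooth enough to be estimated accurately on a larger window. All results are asymptotic and pointwise in the covariate.

Section 2 defines the framework and the expectile estimator, and Section 3 contains the results. Proofs are given in the Appendix.

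## 2 Conditional expectile estimation with a known mean

Let $(\boldsymbol X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\boldsymbol X,Y)\in\mathbb R^p\times[0,\infty)$, and let $g$ be the density of $\boldsymbol X$. Fix a point $\boldsymbol x$. We write $\overline F(\cdot|\boldsymbol x)$ and $q(\cdot|\boldsymbol x)$ for the conditional survival and quantile functions, and assume throughout that, for some $\gamma=\gamma(\boldsymbol x)\in(0,1)$,

$$\forall y>0,\quad \lim_{z\to\infty}\frac{\overline F(zy|\boldsymbol x)}{\overline F(z|\boldsymbol x)}=y^{-1/\gamma}.\tag{2.1}$$

Put $m_a(\cdot)=\mathbb E[Y^a|\boldsymbol X=\cdot]$ and $m=m_1$. For $\alpha>1/2$, Jones' formula says that the conditional expectile $e(\alpha|\boldsymbol x)$ is the unique solution $y$ of

$$\mathbb E[(Y-y)_+|\boldsymbol X=\boldsymbol x]=\frac{1-\alpha}{2\alpha-1}\,(y-m(\boldsymbol x)).\tag{2.2}$$

Given a kernel $K$ and a bandwidth $h_n$, let $w_i$ be the weights proportional to $K((\boldsymbol x-\boldsymbol X_i)/h_n)$ that sum to one. Let $\widehat{\overline F}_n(\cdot|\boldsymbol x)$ and $\widehat q_n(\cdot|\boldsymbol x)$ be the survival and quantile functions of $\sum_iw_i\delta_{Y_i}$.

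If $m_a$ is known near $\boldsymbol x$, the parity relation $(Y^a-y^a)_+=Y^a-(Y\wedge y)^a$ suggests estimating $\mathbb E[(Y^a-y^a)_+|\boldsymbol X=\boldsymbol x]$ by

$$\check\psi_{n,a}(y)=\overline m_{n,a}-\sum_{i=1}^nw_i(Y_i\wedge y)^a,\qquad\text{where}\quad \overline m_{n,a}=\sum_{i=1}^nw_i\,m_a(\boldsymbol X_i).$$

We define $\check e_n(\alpha|\boldsymbol x)$ as the solution of

$$\check\psi_{n,1}(y)=\frac{1-\alpha}{2\alpha-1}\,(y-\overline m_{n,1}).\tag{2.3}$$

It exists and is unique, because the left-hand side is continuous and nonincreasing. Replacing $\overline m_{n,1}$ by the Nadaraya-Watson estimator $\sum_iw_iY_i$ gives back exactly the estimator of GSU.

## 3 Main results

### 3.1 Estimation of intermediate expectiles

Let $\alpha_n=1-\tau_n$ and $N_n=nh_n^p\tau_n$. Let $B(\boldsymbol x,r)$ be the closed ball for a fixed norm on $\mathbb R^p$, and $S$ the unit ball. As in GSU, the dependence of the tail on the covariate is measured by

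$$\omega_{h}(y|\boldsymbol x)=\sup_{z\ge y,\ \boldsymbol x'\in B(\boldsymbol x,h)}\frac1{\log z}\left|\log\frac{\overline F(z|\boldsymbol x')}{\overline F(z|\boldsymbol x)}\right|.$$

We use the following assumptions.

$(\mathcal K)$ $K$ is a bounded density with support $S$, and $g$ is continuous and positive at $\boldsymbol x$.

$(\mathcal I)$ $\tau_n\to0$, $h_n\to0$, $N_n\to\infty$, and $\sqrt{N_n}\log(1/\tau_n)\,\omega_{h_n}(y_0|\boldsymbol x)\to0$ for some fixed $y_0>1$.

$(\mathcal L)$ $m(\boldsymbol x')-m(\boldsymbol x)=O(\|\boldsymbol x'-\boldsymbol x\|)$ as $\boldsymbol x'\to\boldsymbol x$, and $N_nh_n^2\to0$.

Condition $(\mathcal I)$ controls the oscillation above a fixed level, where GSU use a diverging one. Set $\sigma^2=\|K\|_2^2/g(\boldsymbol x)$. For $0<t_1<\dots<t_J$ and $0<b<1/2$, let $\boldsymbol\Sigma(b)$ be the symmetric matrix with entries

$$\Sigma_{j,l}(b)=\frac1{t_l}\left[\frac1{1-2b}\left(\frac{t_l}{t_j}\right)^b-1\right],\qquad j\le l.$$

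When $\gamma<1/2$, Theorem 1 of GSU gives the asymptotic covariance matrix $\sigma^2\gamma^2\boldsymbol\Sigma(\gamma)$ for their estimator. Our first result is its mirror image.

**Theorem 1.** *Assume that $(\mathcal K)$, $(\mathcal I)$ and $(\mathcal L)$ hold, and that $1/2<\gamma<1$. Then*

$$\sqrt{N_n}\left(\frac{\check e_n(1-t_j\tau_n|\boldsymbol x)}{e(1-t_j\tau_n|\boldsymbol x)}-1\right)_{1\le j\le J}\xrightarrow{d}\mathcal N\left(\boldsymbol 0,\ \sigma^2\gamma^2\,\boldsymbol\Sigma(1-\gamma)\right).$$

The two ranges of $\gamma$ are complementary for a simple reason. After rescaling, the error of the empirical survival function at $z$ has size $z^{-1/(2\gamma)}$. The estimator of GSU integrates this error over $(y,\infty)$, which requires $\gamma<1/2$. Ours integrates it over $(0,y)$, which requires $\gamma>1/2$.

### 3.2 Estimation of the conditional tail index

We now add the second-order condition of GSU, together with the usual bias condition. Expressions at $\rho=0$ are defined by continuity.

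$(\mathcal C_2)$ $\overline F(\cdot|\boldsymbol x)$ is continuously differentiable with $z\overline F'(z|\boldsymbol x)/\overline F(z|\boldsymbol x)\to-1/\gamma$. There are $\rho\le0$ and a function $A$ of constant sign tending to $0$ such that

$$\forall y>0,\quad\lim_{z\to\infty}\frac{1}{A(1/\overline F(z|\boldsymbol x))}\left(\frac{\overline F(zy|\boldsymbol x)}{\overline F(z|\boldsymbol x)}-y^{-1/\gamma}\right)=y^{-1/\gamma}\,\frac{y^{\rho/\gamma}-1}{\gamma\rho},$$

and $\sqrt{N_n}A(1/\tau_n)\to\lambda\in\mathbb R$.

The reflection carries over to the two tail index estimators favored by GSU, which here become

$$\check\gamma_n^{(2)}=\frac1{\log2}\log\frac{\check e_n(1-\tau_n/2|\boldsymbol x)}{\check e_n(\alpha_n|\boldsymbol x)},\qquad\check\gamma_n^{(3)}=\left(1+\frac{\widehat{\overline F}_n(\check e_n(\alpha_n|\boldsymbol x)|\boldsymbol x)}{\tau_n}\right)^{-1}.$$

The variance functions in their Theorem 4 are

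$$v_2(b)=\frac{2(1+b-2^b)}{(1-2b)\log^22},\qquad v_3(b)=\frac{b(1-b)}{1-2b}.$$

**Corollary 1.** *Assume the conditions of Theorem 1, condition $(\mathcal C_2)$ with $\lambda=0$, and $\sqrt{N_n}/q(\alpha_n|\boldsymbol x)\to0$. Then, for $r=2,3$,*

$$\sqrt{N_n}\left(\check\gamma_n^{(r)}/\gamma-1\right)\xrightarrow{d}\mathcal N\left(0,\sigma^2v_r(1-\gamma)\right).$$

These estimators ignore the sizes of the largest observations, and one can do better. Since it takes no more work, suppose that $m_{a_1},\dots,m_{a_d}$ are known near $\boldsymbol x$, for $d\ge0$ distinct orders $a_j\in(0,1/\gamma)$. Put $b_j=a_j\gamma$ and $\mathcal A=\{j:b_j>1/2\}$. Define a rational function $M$ and coefficients $\pi_j$ by the partial fraction expansion

$$M(z)=\prod_{j\in\mathcal A}\frac{(1-b_j)(z+b_j)}{b_j(z+1-b_j)}=\pi_0+\sum_{j\in\mathcal A}\pi_j\,\frac{1-b_j}{z+1-b_j}.\tag{3.1}$$

The coefficients sum to $M(0)=1$, and

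$$\pi_0=\prod_{j\in\mathcal A}\frac{1-a_j\gamma}{a_j\gamma},\qquad\pi_0\le M(z)\le1\quad\text{for }z\ge0.$$

For $0<t\le1$, let

$$\widehat Q_n(t)=\widehat q_n(1-t\tau_n|\boldsymbol x),\qquad\check T_{n,a}(t)=\left[\widehat Q_n(t)^a+\frac{\big(\check\psi_{n,a}(\widehat Q_n(t))\big)_+}{t\tau_n}\right]^{1/a}.$$

Thus $\check T_{n,1}$ is the Expected Shortfall estimated by parity. Our corrected tail quantile function is

$$\check Q_n(t)=\widehat Q_n(t)^{\widehat\pi_0}\prod_{j\in\widehat{\mathcal A}}\check T_{n,a_j}(t)^{\widehat\pi_j}.$$

Here the $\widehat\pi_j$ are computed from (3.1), with $\gamma$ and $\mathcal A$ replaced by

$$\widehat\gamma_n^H=\int_0^1\log\frac{\widehat Q_n(t)}{\widehat Q_n(1)}\,dt,\qquad\widehat{\mathcal A}=\{j:1/2+N_n^{-1/4}<a_j\widehat\gamma_n^H<1\}.$$

The first of these is the kernel Hill estimator. When only the mean is known and $\gamma>1/2$, the function $\check Q_n$ is a geometric mean of $\widehat Q_n$ and $\check T_{n,1}$, with weights tending to $(1-\gamma)/\gamma$ and $(2\gamma-1)/\gamma$.

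**Theorem 2.** *Assume that $(\mathcal K)$, $(\mathcal I)$ and $(\mathcal C_2)$ hold, and let $W$ be a standard Brownian motion. For every $\eta>1/2$,*

$$\sqrt{N_n}\left(\log\frac{\check Q_n(t)}{\check Q_n(1)}+\gamma\log t\right)\xrightarrow{d}\pi_0\,\sigma\gamma\left(\frac{W(t)}t-W(1)\right)+M(-\rho)\,\lambda\,\frac{t^{-\rho}-1}\rho$$

*as processes on $(0,1]$, for the norm $f\mapsto\sup_{0<t\le1}t^\eta|f(t)|$.*

For $d=0$ we have $\check Q_n=\widehat Q_n$ and $\pi_0=M(-\rho)=1$, which is the kernel version of the classical limit (Drees, 1998). Known moments therefore leave the form of this limit unchanged, while multiplying its noise by $\pi_0$ and its bias by $M(-\rho)\le1$.

**Corollary 2.** *Assume the conditions of Theorem 2. Let $\nu$ be a signed measure on $(0,1]$ with $\int\log(1/t)\,\nu(dt)=1$ and $\int t^{-\eta}|\nu|(dt)<\infty$ for some $\eta>1/2$. In the estimator $\int\log(\widehat Q_n(t)/\widehat Q_n(1))\,\nu(dt)$ of $\gamma$, replacing $\widehat Q_n$ by $\check Q_n$ multiplies the asymptotic variance by $\pi_0^2$ and the asymptotic bias by $M(-\rho)$. In particular, $\check\gamma_n^H=\int_0^1\log(\check Q_n(t)/\check Q_n(1))\,dt$ satisfies*

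$$\sqrt{N_n}\,(\check\gamma_n^H-\gamma)\xrightarrow{d}\mathcal N\left(\frac{\lambda M(-\rho)}{1-\rho},\ \sigma^2\gamma^2\prod_{j:\,a_j\gamma>1/2}\left(\frac{1-a_j\gamma}{a_j\gamma}\right)^2\right).$$

*If only the mean is known, this variance is $\sigma^2\min(\gamma,1-\gamma)^2$.*

For example, a known mean divides the variance by $9$ when $\gamma=3/4$, and a known second moment divides it by $4$ when $\gamma=1/3$. The gain is in the constant rather than the rate, and it is not obtained by trading variance for bias. In particular, an estimator in this class whose measure $\nu$ is chosen to cancel the bias remains asymptotically unbiased after correction.

### 3.3 Extrapolation to extreme levels

The gain passes to extrapolated estimators of the type introduced by Weissman (1978). Let only the mean be known, let $\beta_n\to1$, and put

$$d_n=\frac{\tau_n}{1-\beta_n},\qquad\check e_n^W(\beta_n|\boldsymbol x)=d_n^{\check\gamma_n^H}\,\check e_n(\alpha_n|\boldsymbol x).$$

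**Corollary 3.** *Assume the conditions of Theorem 1 and condition $(\mathcal C_2)$ with $\rho<0$. Suppose that $\sqrt{N_n}/q(\alpha_n|\boldsymbol x)=O(1)$, $d_n\to\infty$ and $\sqrt{N_n}/\log d_n\to\infty$. Then*

$$\frac{\sqrt{N_n}}{\log d_n}\left(\frac{\check e_n^W(\beta_n|\boldsymbol x)}{e(\beta_n|\boldsymbol x)}-1\right)\xrightarrow{d}\mathcal N\left(\frac{\lambda M(-\rho)}{1-\rho},\ \sigma^2(1-\gamma)^2\right).$$

### 3.4 Efficiency

Let now $Y$ be independent of $\boldsymbol X$, and let $P_0$ be the Pareto law with survival function $y^{-1/\gamma}$, $y\ge1$. Under $P_0$, the variable $t=Y^{-1/\gamma}/\tau_n$ is uniform on $(0,1/\tau_n)$.

A *local family* consists of laws $P_{n,\xi}$, $\xi\in\mathbb R$, defined for large $n$, that have the same moments of orders $a_1,\dots,a_d$ as $P_0$ and whose densities with respect to $P_0$ are

$$p_{n,\xi}(t)=\big(1+\varepsilon f(t)+o(\varepsilon)\big)\,(t\wedge1)^{-c\varepsilon}\ \ \text{for }t\le R,\qquad p_{n,\xi}(t)=1\ \ \text{for }t>R.\tag{3.2}$$

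Here $\varepsilon=\xi/\sqrt{N_n}$, the constants $c\in\mathbb R$ and $R>1$ are fixed, $f$ is bounded and vanishes beyond $R$, and the remainder is uniform in $t$. The tail index of $P_{n,\xi}$ is $\gamma/(1-c\varepsilon)$.

The family is of *Pareto type* if the first factor in (3.2) is constant on $(0,1)$. Its laws are then exactly Pareto above the threshold $\tau_n^{-\gamma}$. See Drees (2001) for related local models without moment constraints.

An estimator is *regular* along a class of families if $\sqrt{N_n}$ times its error converges under each $P_{n,\xi}$ to a law that depends neither on $\xi$ nor on the family. Let $\sigma_0^2=1/(g(\boldsymbol x)\operatorname{vol}(S))$ be the value of $\sigma^2$ for the uniform kernel.

**Theorem 3.** *Assume $(\mathcal K)$, $\tau_n\to0$, $h_n\to0$ and $N_n\to\infty$. Consider estimators based on the pairs $(\boldsymbol X_i,Y_i)$ with $\boldsymbol X_i\in B(\boldsymbol x,h_n)$.*

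*(i) If a tail index estimator is regular along all families of Pareto type, its limit law has $\mathcal N(0,\sigma_0^2\gamma^2\pi_0^2)$ as a convolution factor. With the uniform kernel, $\check\gamma_n^H$ is regular and has this Gaussian limit.*

*(ii) Let only the mean be known, and let $\gamma\ne1/2$. If an estimator of $\log e(\alpha_n|\boldsymbol x)$ is regular along all local families, its limit law has the convolution factor*

$$\mathcal N\left(0,\ \sigma_0^2\,\frac{2\gamma^2\min(\gamma,1-\gamma)}{|1-2\gamma|}\right).$$

*For $\gamma>1/2$ and the uniform kernel, $\log\check e_n(\alpha_n|\boldsymbol x)$ is regular and has this Gaussian limit.*

*(iii) If no moment is known and $\gamma\ge1/2$, or if only the mean is known and $\gamma=1/2$, then no estimator of $\log e(\alpha_n|\boldsymbol x)$ is regular along all local families.*

When $\gamma<1/2$ and only the mean is known, the bounds in (i) and (ii) are the variances of the Hill estimator and of the estimator of GSU, neither of which uses this knowledge.

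### 3.5 Estimation of the conditional mean

The mean has to be accurate to within $o_{\mathbb P}(\tau_nq(\alpha_n|\boldsymbol x)/\sqrt{N_n})$ for the proofs above to apply. A second bandwidth $H_n$, with $h_n\le H_n\to0$, can provide this accuracy. Let $\widetilde m_n$ be the least squares polynomial of degree $\ell$ fitted to the pairs with $\boldsymbol X_i\in B(\boldsymbol x,H_n)$.

**Theorem 4.** *Assume the conditions of Theorem 1. Suppose that, near $\boldsymbol x$, the function $m$ is of class $C^{\ell+1}$ and $m_{1/\overline\gamma}$ is bounded for some $\overline\gamma\in(\gamma,1)$. If*

$$\frac{\sqrt{N_n}}{\tau_n\,q(\alpha_n|\boldsymbol x)}\left[H_n^{\ell+1}+(nH_n^p)^{\overline\gamma-1}\right]\to0,\tag{3.3}$$

*then Theorems 1 and 2 and their corollaries, with $d=1$ and $a_1=1$, remain true under their respective assumptions when $\overline m_{n,1}$ is replaced by $\sum_iw_i\widetilde m_n(\boldsymbol X_i)$.*

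*In particular, suppose that $m$ is $C^\infty$ near $\boldsymbol x$, that $m_{1/\overline\gamma}$ is bounded near $\boldsymbol x$ for every $\overline\gamma\in(\gamma,1)$, that $n\tau_n\ge n^c$ for some $c>0$, and that*

$$\frac12<\gamma<\frac{p+1}{p+2}.$$

*Then these conditions can be met with $H_n=n^{-\delta}$, by taking $\delta>0$ small and then $\ell$ large.*

The reduction of variance from $\gamma^2$ to $(1-\gamma)^2$, at a given threshold and bandwidth $h_n$, is thus available in a fully nonparametric model. An example is $Y=m(\boldsymbol X)\zeta$, where $m$ is smooth and positive, and $\zeta$ is conditionally Pareto with mean one and a Lipschitz tail index.

## 4 Appendix

### 4.1 Preliminary results

We write $N=N_n$, $\tau=\tau_n$, $u=q(\alpha_n|\boldsymbol x)$, $\theta=1/\gamma$ and $\kappa=\theta-1$. By (2.1), $\overline F(u|\boldsymbol x)\sim\tau$ and $u=\tau^{-\gamma+o(1)}$. The letter $C$ denotes a constant that may change from line to line. The estimators are well defined with probability tending to one, and we ignore the complementary events. Put

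$$G_{n,i}(y)=\frac{\overline F(uy|\boldsymbol X_i)}\tau,\qquad G_n=\sum_iw_iG_{n,i},\qquad\widehat G_n(y)=\frac{\widehat{\overline F}_n(uy|\boldsymbol x)}\tau,$$

$$W_n=\sqrt N(\widehat G_n-G_n),\qquad I_{n,a}(y)=\int_0^yaz^{a-1}W_n(z)\,dz,\qquad D_n(y)=\sqrt N\,(G_n(y)-y^{-\theta}).$$

Writing moments as integrals of survival functions gives the exact identity

$$\frac{\check\psi_{n,a}(uy)}{\tau u^a}=\int_y^\infty az^{a-1}G_n(z)\,dz-\frac{I_{n,a}(y)}{\sqrt N}.\tag{4.1}$$

We shall use two properties, understood to hold uniformly in the covariates lying in $B(\boldsymbol x,h_n)$.

**(A)** $G_{n,i}(y)\to y^{-\theta}$ for all $y>0$. For each $\epsilon>0$ and $n$ large, $G_{n,i}(y)\le Cy^{-\theta}\max(y^\epsilon,y^{-\epsilon})$ for all $y>0$.

**(B)** $D_n$ converges locally uniformly on $(0,\infty)$ to a continuous function $D$. For each $\epsilon>0$ and $n$ large, $|D_n(y)|\le Cy^{-\theta+\epsilon}$ for $y\ge1/2$. For some constant $c_0$,

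$$D(y)=y^{-\theta}\left(c_0+\lambda\,\frac{y^{\rho\theta}-1}{\gamma\rho}\right),\qquad y\ge1.$$

**Lemma 1.** *Under $(\mathcal K)$ and $(\mathcal I)$, property (A) holds and, for all $\epsilon,y_1>0$,*

$$\sup_{y\ge y_1}y^{\theta-\epsilon}\left|G_n(y)-\overline F(uy|\boldsymbol x)/\tau\right|=o(N^{-1/2}).\tag{4.2}$$

*If $(\mathcal C_2)$ also holds, then so does (B), with $c_0=0$.*

**Proof.** Let $\omega=\omega_{h_n}(y_0|\boldsymbol x)$. For $uy\ge y_0$ and $\boldsymbol x'\in B(\boldsymbol x,h_n)$, condition $(\mathcal I)$ gives

$$\left|\frac{\overline F(uy|\boldsymbol x')}{\overline F(uy|\boldsymbol x)}-1\right|\le\omega\log(uy)\,(uy)^\omega\le o(N^{-1/2})\max(1,y^{\epsilon/2}).$$

Together with Potter's bounds, this proves (4.2), the convergence in (A), and the bound in (A) when $uy$ exceeds some constant $z_0$. When $uy\le z_0$, we have $G_{n,i}(y)\le1/\tau\le(u/z_0)^{\theta+\epsilon}\le y^{-\theta-\epsilon}$ for $n$ large.

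Under $(\mathcal C_2)$, apply the uniform inequality for extended regular variation (de Haan and Ferreira, 2006, Theorem B.2.18) to $z^\theta\overline F(z|\boldsymbol x)$. It shows that the convergence in $(\mathcal C_2)$ is locally uniform, and that its left-hand side is bounded in absolute value by $Cy^{-\theta+\epsilon}$ for $y\ge1/2$ and $z$ large. Taking $z=u$, so that $\overline F(u|\boldsymbol x)=\tau$, and using (4.2) proves (B). $\square$

**Lemma 2.** *Assume $(\mathcal K)$, (A), $\tau\to0$, $h_n\to0$ and $N\to\infty$. Then $W_n(y)\xrightarrow{d}\sigma W(y^{-\theta})$ locally uniformly on $(0,\infty)$. Jointly with this, and for any finite set of orders $a>\theta/2$,*

$$I_{n,a}(y)\xrightarrow{d}\sigma\int_0^yaz^{a-1}W(z^{-\theta})\,dz$$

*locally uniformly. Moreover, for each $\epsilon>0$,*

$$\sup_{y\ge1/2}y^{\theta/2-\epsilon}\left(|W_n(y)|+y^{-a}|I_{n,a}(y)|\right)=O_{\mathbb P}(1).\tag{4.3}$$

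**Proof.** By the law of large numbers, $nh_n^p\sum_iw_i^2\to\sigma^2$ in probability, and $\max_iw_i\le C/(nh_n^p)$ with probability tending to one. By passing to subsequences and conditioning, we may treat the covariates as deterministic with these properties.

The summands of $W_n(y)$ are then independent and uniformly $O(N^{-1/2})$. By (A), the covariance of $W_n(y)$ and $W_n(y')$ tends to $\sigma^2(y\vee y')^{-\theta}$. This proves convergence of the finite-dimensional distributions.

Let $0<y<y'\le\infty$. After symmetrization, and given the data, the values of $W_n(z)-W_n(y')$ for $z\in[y,y']$ are partial sums of a Rademacher series ordered by decreasing $Y_i$. Since $Nw_i^2/\tau^2\le Cw_i/\tau$, the inequalities of Doob and Khintchine give, for $r=2,4$,

$$\mathbb E\sup_{y\le z\le y'}|W_n(z)-W_n(y')|^r\le C\,\mathbb E\big(\widehat G_n(y)-\widehat G_n(y')\big)^{r/2}.$$

For $r=4$, the right-hand side is at most $C(\mu^2+\mu/N)$, where $\mu=G_n(y)-G_n(y')$. Summing over a fine partition of a compact interval proves asymptotic equicontinuity.

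For $r=2$ and $y'=\infty$, the right-hand side is $CG_n(y)$. Summing over dyadic values of $y$ and using (A) proves the part of (4.3) concerning $W_n$. The same bound gives

$$\mathbb E\int_0^\delta z^{a-1}|W_n(z)|\,dz\le C\int_0^\delta z^{a-1-(\theta+\epsilon)/2}\,dz.$$

For $a>\theta/2$ and $\epsilon$ small, this tends to $0$ with $\delta$, uniformly in large $n$. The convergence of $I_{n,a}$ follows, and the rest of (4.3) is obtained by integration. $\square$

The last lemma is an instance of Lévy's noncanonical representations of Brownian motion, studied as Müntz transforms by Alili and Wu (2014). We include its short proof.

**Lemma 3.** *Let $Z(t)=W(t)/t$ and, for $1/2<b<1$,*

$$L_bZ(t)=-(1-b)\,t^{b-1}\int_t^\infty s^{-b}Z(s)\,ds.$$

*Then $\pi_0Z+\sum_{j\in\mathcal A}\pi_jL_{b_j}Z$ has the same law as $\pi_0Z$, as a process on $(0,\infty)$.*

**Proof.** The process $U(v)=e^{v/2}Z(e^v)$ is centered, stationary and Gaussian, and

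$$e^{v/2}L_bZ(e^v)=-(1-b)\int_0^\infty e^{-(b-1/2)s}\,U(v+s)\,ds.$$

At frequency $\varphi$, this linear filter has response $(1-b)/(z+1-b)$, where $z=-1/2+i\varphi$. By (3.1), the combination in the statement has response $M(z)$. On the line $\operatorname{Re}z=-1/2$ we have $|z+b|=|z+1-b|$, so that $|M(z)|=\pi_0$. The filtered process therefore has the spectral density of $\pi_0U$. $\square$

### 4.2 Proofs of main results

#### 4.2.1 Proof of Theorem 1 and Corollary 1

Fix $t>0$, and let $s_n=t/(1-2t\tau)$ and $y_n=e(1-t\tau|\boldsymbol x)/u$. Equation (2.2) reads

$$\int_{y_n}^\infty\frac{\overline F(uz|\boldsymbol x)}\tau\,dz=s_n\left(y_n-\frac{m(\boldsymbol x)}u\right).\tag{4.4}$$

By dominated convergence and monotonicity, $y_n\to y(t):=(\kappa t)^{-\gamma}$.

By (2.3), $\check e_n(1-t\tau|\boldsymbol x)/u$ is the root of the decreasing function

$$\Lambda_n(y)=\frac{\check\psi_{n,1}(uy)}{\tau u}-s_n\left(y-\frac{\overline m_{n,1}}u\right).$$

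Condition $(\mathcal L)$ gives $\overline m_{n,1}-m(\boldsymbol x)=o(N^{-1/2})$. Combining (4.1), (4.2), (4.4) and Lemma 2, we find for each fixed $z$ that

$$\sqrt N\,\Lambda_n\big(y_n(1+z/\sqrt N)\big)=-z\,y(t)\big(y(t)^{-\theta}+t\big)-I_{n,1}(y(t))+o_{\mathbb P}(1).$$

By monotonicity, this is uniform for $z$ in compact sets. Since $y(t)^{-\theta}+t=t/\gamma$,

$$\sqrt N\left(\frac{\check e_n(1-t\tau|\boldsymbol x)}{e(1-t\tau|\boldsymbol x)}-1\right)=-\frac{\gamma\,I_{n,1}(y(t))}{t\,y(t)}+o_{\mathbb P}(1).\tag{4.5}$$

Joint asymptotic normality follows from Lemma 2. For $y\le y'$, the limits of $I_{n,1}(y)$ and $I_{n,1}(y')$ have covariance $\sigma^2$ times

$$\int_0^y\!\!\int_0^{y'}(z\vee z')^{-\theta}\,dz'\,dz=\frac1\kappa\left[\frac{y^{2-\theta}}{2\gamma-1}-y\,y'^{\,1-\theta}\right].$$

For $j\le l$, take $y=y(t_l)$ and $y'=y(t_j)$, and divide by $t_jt_lyy'$. The result is

$$\frac1{t_l}\left[\frac1{2\gamma-1}\left(\frac{t_l}{t_j}\right)^{1-\gamma}-1\right]=\Sigma_{j,l}(1-\gamma),$$

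which proves Theorem 1.

Under the assumptions of Corollary 1, we have $D=0$ and $\tau=o(1/u)=o(N^{-1/2})$. Hence (4.4) gives $y_n=y(t)+o(N^{-1/2})$. The case $r=2$ follows from Theorem 1 with $(t_1,t_2)=(1/2,1)$, because $\Sigma_{1,1}(b)+\Sigma_{2,2}(b)-2\Sigma_{1,2}(b)=v_2(b)\log^22$.

For $r=3$, Lemma 2 and (4.5) give, with $y=y(1)$,

$$\sqrt N\left(\widehat G_n\big(\check e_n(\alpha_n|\boldsymbol x)/u\big)-\kappa\right)=W_n(y)+\kappa\,I_{n,1}(y)/y+o_{\mathbb P}(1).$$

The limiting variance is $\sigma^2[\kappa+2\kappa^2+2\kappa^3/(1-\kappa)]=\sigma^2\kappa/(2\gamma-1)$. The delta method multiplies it by $\gamma^2$, which gives $\sigma^2v_3(1-\gamma)$. $\square$

#### 4.2.2 Proof of Theorem 2 and Corollaries 2 and 3

We use the conditional distribution only through (A) and (B). Let $\widehat y(t)=\widehat Q_n(t)/u$. For $j\in\mathcal A$, write $a=a_j$ and $b=b_j$, and define

$$Z_{n,0}(t)=\sqrt N\log\big(t^\gamma\,\widehat y(t)\big),\qquad Z_{n,j}(t)=\sqrt N\log\big((1-b)^{1/a}\,t^\gamma\,\check T_{n,a}(t)/u\big).$$

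By (4.1),

$$\left(\frac{\check T_{n,a}(t)}u\right)^a=\widehat y(t)^a+\frac1t\left(\frac b{1-b}\,\widehat y(t)^{a-\theta}+\frac{R_n(\widehat y(t))}{\sqrt N}\right)_+,\tag{4.6}$$

where $R_n(y)=\int_y^\infty az^{a-1}D_n(z)\,dz-I_{n,a}(y)$.

*Convergence on compact subsets of $(0,1]$.* The process $\sqrt N(\widehat G_n(y)-y^{-\theta})=W_n(y)+D_n(y)$ has a continuous limit, and $\widehat G_n(\widehat y(t))\le t\le\widehat G_n(\widehat y(t)-)$. Therefore

$$Z_{n,0}(t)=\frac\gamma t\,(W_n+D)(t^{-\gamma})+o_{\mathbb P}(1),$$

uniformly on compact sets. The function $y\mapsto y^a+b\,y^{a-\theta}/((1-b)t)$ has zero derivative at $y=t^{-\gamma}$, where it equals $t^{-b}/(1-b)$. Hence (4.6) gives, in the same sense,

$$Z_{n,j}(t)=\frac{1-b}a\,t^{b-1}R_n(t^{-\gamma})+o_{\mathbb P}(1).$$

Let $k_\rho(t)=(t^{-\rho}-1)/\rho$. Applying Lemma 2 and (B), and substituting $z=s^{-\gamma}$ in the integrals, we obtain jointly

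$$Z_{n,0}\xrightarrow{d}\sigma\gamma Z+\lambda k_\rho+C_0,\qquad Z_{n,j}\xrightarrow{d}\sigma\gamma L_bZ+\frac{1-b}{1-b-\rho}\,\lambda k_\rho+C_j,\tag{4.7}$$

where $C_0$ and the $C_j$ are constants. Here we used that $(1-b)t^{b-1}\int_0^ts^{-b}k_\rho(s)\,ds$ and $(1-b)k_\rho(t)/(1-b-\rho)$ differ by a constant.

*Control near zero.* Fix $\eta>1/2$. Choose $\epsilon\in(0,1/4)$ with $1/2+2\epsilon<\eta$, and define $t_n^*$ by $\sqrt N(t_n^*)^{1/2+2\epsilon}=1$. On $[t_n^*,1]$, the function $\delta_n(t)=N^{-1/2}t^{-1/2-\epsilon}$ tends uniformly to zero. By (4.3) and (B),

$$|\widehat G_n(v^{-\gamma})-v|\le O_{\mathbb P}(1)\,N^{-1/2}v^{1/2-\epsilon},\qquad0<v\le2^\theta.$$

Evaluating this at $v=t(1\pm C\delta_n(t))$, with $C$ large, shows that $t^\gamma\widehat y(t)=1+O_{\mathbb P}(\delta_n(t))$ uniformly on $[t_n^*,1]$. Also $|R_n(y)|\le O_{\mathbb P}(1)\,y^{a-\theta/2+\epsilon\theta}$ for $y\ge1/2$. In view of (4.6), all the $Z_{n,j}(t)$, including $j=0$, are thus $O_{\mathbb P}(t^{-1/2-\epsilon})$ uniformly on $[t_n^*,1]$.

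The window contains $O_{\mathbb P}(nh_n^p)$ observations. By (A) and a union bound, with probability tending to one, $1/2\le\widehat y(t)\le N^{2\gamma}$ for all $t\le1$. Since $\check\psi_{n,a}$ is nonincreasing, the quantity in (4.6) lies between $\widehat y(t)^a$ and $\widehat y(t)^a+O_{\mathbb P}(1)/t$. For $t<t_n^*$ we have $\log N\le C\log(1/t)$, and so

$$t^\eta|Z_{n,j}(t)|\le O_{\mathbb P}(1)\sqrt N\,t^\eta\log(1/t)\le O_{\mathbb P}(1)\,t^{\eta-1/2-2\epsilon}\log(1/t).$$

We have shown that $\sup_{t\le1}t^\eta|Z_{n,j}(t)|=O_{\mathbb P}(1)$ for every $\eta>1/2$. Using this with an exponent in $(1/2,\eta)$ extends (4.7) to the weighted norm with exponent $\eta$.

*Conclusion.* The case $j=0$ gives $\widehat\gamma_n^H-\gamma=O_{\mathbb P}(N^{-1/2})$. Hence $\widehat{\mathcal A}=\mathcal A$ with probability tending to one, even if some $b_j$ equals $1/2$, and $\widehat\pi_j\to\pi_j$ in probability. Since the $\widehat\pi_j$ sum to one, on that event

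$$\sqrt N\left(\log\frac{\check Q_n(t)}{\check Q_n(1)}+\gamma\log t\right)=\sum_{j\in\{0\}\cup\mathcal A}\widehat\pi_j\,\big(Z_{n,j}(t)-Z_{n,j}(1)\big).$$

In the limit given by (4.7), Lemma 3 identifies the random part, and (3.1) shows that the deterministic part is $M(-\rho)\lambda k_\rho$. This proves Theorem 2.

Corollary 2 follows by integration against $\nu$, which is continuous for the weighted norm. For the Hill estimator, note that $\int_0^1(W(t)/t-W(1))\,dt$ is standard normal and that $\int_0^1k_\rho(t)\,dt=1/(1-\rho)$.

For Corollary 3, Lemma 8 of GSU states that, under the second-order condition with $\rho<0$, $\gamma<1$ and $d_n\to\infty$,

$$d_n^\gamma\,\frac{e(\alpha_n|\boldsymbol x)}{e(\beta_n|\boldsymbol x)}=1+O(|A(1/\tau)|)+O(1/u).$$

Together with Theorem 1, this yields

$$\log\frac{\check e_n^W(\beta_n|\boldsymbol x)}{e(\beta_n|\boldsymbol x)}=(\check\gamma_n^H-\gamma)\log d_n+O_{\mathbb P}(N^{-1/2}),$$

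and Corollary 2 completes the proof. $\square$

#### 4.2.3 Proof of Theorem 3

*Reduction to scores.* Let $\dot p(t)=f(t)+c\log_+(1/t)$, and let $\|\cdot\|_2$ be the norm of $L^2(0,\infty)$. The functions $(p_{n,\xi}-1)/\varepsilon$ vanish beyond $R$, converge to $\dot p$, and are eventually bounded in absolute value by $Ct^{-\delta}$ for every $\delta>0$. Hence the constraints on the total mass and on the moments imply

$$\int_0^\infty t^{-b}\,\dot p(t)\,dt=0\qquad\text{for }b\in\{0,b_1,\dots,b_d\}.\tag{4.8}$$

Also $\sqrt N(\sqrt{p_{n,\xi}}-1)\to\xi\dot p/2$ in $L^2$. The number of observations in the window is equivalent in probability to $nh_n^p/\sigma_0^2$. The experiment is therefore locally asymptotically normal in $\xi$, with information $\|\dot p\|_2^2/\sigma_0^2$.

Suppose that a parameter satisfies $\sqrt N(\vartheta(P_{n,\xi})-\vartheta(P_0))\to\xi\dot\vartheta$. The convolution theorem (Hájek, 1970) says that the limit law of a regular estimator has the factor

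$$\mathcal N\big(0,\ \sigma_0^2\,\dot\vartheta^2/\|\dot p\|_2^2\big).$$

By Lévy's continuity theorem, this variance can be replaced by the limit along any sequence of families. If it is unbounded, no regular estimator exists.

*Proof of (i).* Here $\dot\vartheta=c\gamma$. Consider the Mellin transform $\int_0^\infty\phi(t)t^{-z-1}dt$. It maps $\log_+(1/t)$, $\mathbb 1_{\{t<1\}}$ and $t^{-b}\mathbb 1_{\{t>1\}}$ to $1/z^2$, $-1/z$ and $1/(z+b)$, respectively. By partial fractions,

$$\frac{1+z}{z^2M(z)}$$

is the transform of a function $\phi$ that equals $\log(1/t)$ plus a constant on $(0,1)$, and a linear combination of the $t^{-b_j}$, $j\in\mathcal A$, on $(1,\infty)$.

The strip of convergence contains $-1/2\le\operatorname{Re}z<0$. For $j\in\mathcal A$, the transform vanishes at $z=b_j-1$, so $\phi$ satisfies (4.8) for these exponents. Plancherel's identity on the line $\operatorname{Re}z=-1/2$ gives

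$$\|\phi\|_2^2=\frac1{\pi_0^2}\cdot\frac1{2\pi}\int_{\mathbb R}\frac{d\varphi}{1/4+\varphi^2}=\frac1{\pi_0^2}.$$

It remains to approximate $\phi$ by scores. Let $f$ range over the bounded functions with bounded support in $(1,\infty)$, and let $b$ range over the exponents in (4.8) that are at most $1/2$. No nontrivial combination of these powers $t^{-b}$ lies in $L^2(1,\infty)$. Consequently, the pairs formed by $f$ and the vector of its integrals against these powers are dense in the product of $L^2(1,\infty)$ with a Euclidean space.

We can therefore replace $\phi$ on $(1,\infty)$ by such an $f$, arbitrarily close in $L^2$, so that the equations (4.8) with $b\le1/2$ hold up to an arbitrarily small error. By the Cauchy-Schwarz inequality, so do those with $b>1/2$. Since all the powers are linearly independent on $[1,2]$, a small bounded correction supported there makes every equation exact.

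On $(0,1)$, let $f$ be the constant $\phi(t)-\log(1/t)$. The function $(1+\varepsilon f)(t\wedge1)^{-\varepsilon}$ meets the mass and moment constraints up to $O(\varepsilon^2)$, and a further correction of that order on $[1,2]$ removes the error. We have built families of Pareto type with $c=1$ and $\|\dot p\|_2$ arbitrarily close to $1/\pi_0$. This proves the bound.

Under any family of Pareto type, take $u=\tau^{-\gamma}$. Properties (A) and (B) hold with $D(y)=\xi\int_0^{y^{-\theta}}\dot p(t)\,dt$, which has the required form with $\rho=0$ and $\lambda=\xi c\gamma$. The proof of Theorem 2 thus applies. Since $M(0)=1$, the limiting mean of $\sqrt N(\check\gamma_n^H-\gamma)$ is $\xi c\gamma=\xi\dot\vartheta$. Hence $\check\gamma_n^H$ is regular and attains the bound.

*Proof of (ii) and (iii).* Let $\vartheta$ be the logarithm of the expectile of level $\alpha_n$. Along a local family, $m(\boldsymbol x)/u$ changes by $O(\tau/\sqrt N)$, which is negligible. Linearizing (4.4) at $t=1$, as in the proof of (4.5), gives

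$$\dot\vartheta=\gamma\int_0^\infty\phi_+(t)\,\dot p(t)\,dt,\qquad\phi_+(t)=\big((t/\kappa)^{-\gamma}-1\big)_+.$$

When the mean is known, (4.8) allows us to replace $\phi_+$ by $-\phi_-$, where $\phi_-(t)=(t/\kappa)^{-\gamma}\wedge1$. Direct integration gives

$$\|\phi_+\|_2^2=\frac{2\gamma}{1-2\gamma}\quad\text{if }\gamma<1/2,\qquad\|\phi_-\|_2^2=\frac{2(1-\gamma)}{2\gamma-1}\quad\text{if }\gamma>1/2.$$

Every bounded $f$ with compact support in $(0,\infty)$ that satisfies (4.8) defines a local family $1+\varepsilon f$. A locally integrable function orthogonal to all such $f$ is a combination of the powers in (4.8). No nonzero such combination lies in $L^2(0,\infty)$, so these $f$ are dense in $L^2$. This proves the bound in (ii).

The proof of Theorem 1 applies under any $P_{n,\xi}$, because (A) holds and the error in (4.2) is zero. This proves regularity and attainment for $\gamma>1/2$.

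Finally, in each case of (iii), no function in $L^2(0,\infty)$ differs from $\phi_+$ by a combination of the powers in (4.8). By the Riesz representation theorem, $|\dot\vartheta|/\|\dot p\|_2$ is then unbounded. $\square$

#### 4.2.4 Proof of Theorem 4

If $\overline m_{n,1}$ is changed by $o_{\mathbb P}(\tau u/\sqrt N)$, then (4.1) holds with an $o_{\mathbb P}(1)$ constant added to $I_{n,1}$, and $\overline m_{n,1}/u$ changes by $o_{\mathbb P}(N^{-1/2})$. Neither change affects the proofs in Sections 4.2.1 and 4.2.2. By (3.3), it therefore suffices to show that

$$\sup_{B(\boldsymbol x,H_n)}|\widetilde m_n-m|=O_{\mathbb P}\big(H_n^{\ell+1}+(nH_n^p)^{\overline\gamma-1}\big).\tag{4.9}$$

Let $\boldsymbol P$ be the vector of monomials of degree at most $\ell$, and put $\boldsymbol P_i=\boldsymbol P((\boldsymbol X_i-\boldsymbol x)/H_n)\mathbb 1_{\{\boldsymbol X_i\in B(\boldsymbol x,H_n)\}}$. The matrix $(nH_n^p)^{-1}\sum_i\boldsymbol P_i\boldsymbol P_i^\top$ converges in probability to the invertible matrix $g(\boldsymbol x)\int_S\boldsymbol P\boldsymbol P^\top$. The Taylor remainder of $m$ thus contributes $O_{\mathbb P}(H_n^{\ell+1})$ to the error.

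The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iV_i|^r\le2\sum_i\mathbb E|V_i|^r$ for independent centered $V_i$ and $1\le r\le2$. With $r=1/\overline\gamma$, it gives

$$\sum_i\boldsymbol P_i\,(Y_i-m(\boldsymbol X_i))=O_{\mathbb P}\big((nH_n^p)^{\overline\gamma}\big).$$

This proves (4.9).

For the last assertion, let $k=n\tau$. By $(\mathcal L)$, we eventually have $h_n\le k^{-1/(p+2)}$, and hence $\sqrt N\le k^{1/(p+2)}$. Since $\tau u=(k/n)^{1-\gamma}n^{o(1)}$,

$$\frac{\sqrt N}{\tau u}\le k^{\gamma-(p+1)/(p+2)}\,n^{1-\gamma+o(1)}\le n^{1-\gamma-c'}$$

for some $c'>0$ and $n$ large. Choose $\delta<c/(p+2)$ and $\overline\gamma-\gamma$ so small that $(1-p\delta)(1-\overline\gamma)>1-\gamma-c'$, and then choose $\ell$ with $\delta(\ell+1)\ge1$. With these choices, $h_n\le H_n$ for $n$ large and (3.3) holds. $\square$
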